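# A Visibility Threshold for Exactly Solving Entropy-Regularized Locally Interdependent Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Locally Interdependent Multi-Agent MDP, moving agents interact within a radius $\mathcal R$ and pool their memories within a larger radius $\mathcal V$. Existing guarantees bound the worst-case distance to the fully observable optimum. They do not say how close an efficient algorithm can come to the best *partially observable* policy, which solves an infinite-horizon Dec-POMDP. We study this question for finite models with a commonly known initial distribution.

Suppose the objective includes an entropy bonus of any weight $\tau>0$. Once $\mathcal V$ exceeds a threshold logarithmic in $1/\tau$, an *exactly* optimal history-dependent policy can be executed in expected time polynomial in the effective horizon and the size of the fully observable MDP. Given precomputed local tables and a conditional sampler for the initial state, the expected number of simulated steps does not depend on the size of the environment.

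At *every* visibility, a closed-form policy loses at most an explicit factor times the unavoidable loss, plus a term exponentially small in its thinking radius. This also holds without regularization when there is an action gap. For two agents with possibly correlated initial states and a fixed discount factor, the threshold is optimal up to an additive constant and the factor is optimal up to a multiplicative constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

A robot with a limited sensing range must reason about robots it cannot see. Where they are depends on what they decided, which depends on what they believed about the robots that they could not see. This regress is a central difficulty of Decentralized Partially Observable MDPs (Dec-POMDPs). Their finite-horizon problem is NEXP-complete [Bernstein et al., 2002], and their infinite-horizon problem is undecidable even for one agent [Madani et al., 2003].

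DeWeese and Qu [2024] introduced the Locally Interdependent Multi-Agent MDP to exploit the geometry of navigation. Agents in different visibility groups cannot interact for $c=\lfloor(\mathcal V-\mathcal R)/2\rfloor$ steps. As a result, memoryless policies come within $O(\gamma^c)$ of the fully observable optimum, and this is tight in the worst case. DeWeese and Qu [2025] then added memory through the Extended Cutoff Policy Class. A group guesses where the unseen agents are and acts on a plan computed for a larger "thinking radius."

Their guarantee is again $O(\gamma^c)$, and it is the same for good and bad guesses. Memory is shown to recover the optimum when the dynamics are deterministic and all agents start in view. Outside that case, their examples show that it can help or hurt. The worst-case bound cannot explain this, because it does not separate the loss caused by limited visibility from the loss caused by the policy. We therefore ask:

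*How close can an efficient algorithm come to the best partially observable policy of a given instance, at a given visibility?*

### 1.1 Contributions

Let $n$ be the number of agents, $H=1/(1-\gamma)$ the effective horizon, and $\tilde r$ a bound on the reward. Let $\sigma$ be the weight $\tau>0$ of an entropy bonus or, if there is no bonus, an action gap $\Delta>0$. Our results depend on the number

$$K=\frac{nH^2\gamma^c\,\tilde r}{\sigma}.$$

*(1) Can the Dec-POMDP be solved exactly?* Yes, if $\tau>0$ and $K\le 1/300$ (Theorem 1). A group imagines a past for the unseen agents, and occasionally imagines those agents doing the same. The recursion stops by itself, and the resulting action has exactly the distribution prescribed by a globally optimal policy. Neither the horizon, the memory, nor the depth of reasoning is truncated.

*(2) What can be guaranteed when the visibility is small and fixed?* If $\tau>0$ or there is an action gap, sampling the unseen agents from a posterior loses at most $O(n(1+K))$ times the unavoidable loss (Theorem 2). The remaining additive error decays exponentially in the thinking radius. For $\tau=0$, this policy belongs to the Extended Cutoff Policy Class.

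Theorem 3 shows that both answers have the right dependence on $K$ for two agents and fixed $\gamma$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 1.2 Related Work

The closest works are DeWeese and Qu [2024, 2025]. DeWeese et al. [2026] extend their methods to lifelong path finding, and Wang et al. [2026] to teams of bounded size. All four give additive bounds against the centralized optimum. Liu and Zhang [2023] approximate Dec-POMDPs in quasi-polynomial time under observability and information-sharing assumptions.

Our optimality equation describes a logit equilibrium [McKelvey and Palfrey, 1998]. It is well known that heavy regularization stabilizes such equations, and Forkel and Foerster [2025] study large entropy bonuses in Dec-POMDPs. Here the regularization may be exponentially weaker than the interactions, and the main task is to execute the solution exactly.

Nested beliefs appear in interactive POMDPs [Gmytrasiewicz and Doshi, 2005], where they are cut off at a finite level. Recursive sampling gives approximate planners for fully observable problems [Kearns et al., 2002; Grill et al., 2019]. We borrow Poisson rejection tests from Beskos et al. [2006], the sampling of exponential weights from Dughmi et al. [2017], and subcritical recursion from Anand and Jerrum [2022].

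The policy in Theorem 2 is the infinite-data limit of cloning a fully observable teacher. Cai et al. [2024] and Song et al. [2025] analyze such distillation when the state is exactly or approximately decodable. We make no decodability assumption. Our use of trajectory Hellinger distance follows Foster et al. [2024]. Theorem 3 adapts the classical hardness of team decisions [Tsitsiklis and Athans, 1985].

## 2 Background

### 2.1 Locally Interdependent Multi-Agent MDP

**State and Action:** Agent $i\in\{1,\dots,n\}$ has finite state and action sets $\mathcal S_i$ and $\mathcal A_i$, with products $\mathcal S$ and $\mathcal A$. Each local state includes a position in a common metric space. For $s\in\mathcal S$, join two agents if they are within distance $\mathcal R$, and let $D(s)$ be the set of connected components. Define $Z(s)$ in the same way with the visibility $\mathcal V>\mathcal R$. The parts of $Z(s)$ are called *groups*.

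**Reward and Transition:** No agent moves more than distance 1 per step, and

$$r(s,a)=\sum_{g\in D(s)}r_g(s_g,a_g),\qquad P(s'|s,a)=\prod_{g\in D(s)}\prod_{i\in g}P_i(s_i'|s_g,a_g),\qquad |r|\le\tilde r .$$

This covers both the standard and the generalized model of DeWeese and Qu [2025]. The initial state has an arbitrary law $\mu$. All agents know the model and $\mu$.

**Partial Observability:** Agents in a group share everything they remember. For $z\in Z(s(t))$, put $N_t=z$. Going backward, let $N_v$ be the union of the groups at time $v$ that meet $N_{v+1}$. The *view* $h_z(t)$ records

- the sets $N_0\supseteq\dots\supseteq N_t$,
- the states $s_{N_v}(v)$ for $v\le t$, and
- the actions $a_{N_v}(v)$ for $v<t$.

This is the information set of DeWeese and Qu [2025], with past actions included. We only consider views that have positive probability under some policy. A trajectory produces the view $h$ if and only if

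$$\text{it matches the record and, for all }v\le t,\text{ no agent outside }N_v\text{ is within }\mathcal V\text{ of }N_v\text{ at time }v.\tag{1}$$

A *group decentralized policy* assigns to each view $h$ of a group $z$ a distribution $\pi(\cdot|h)$ on $\mathcal A_z$. Different groups draw independently. We write $\Pi$ for this class and $\mathbb P_\pi$ for the law of the trajectory.

**Objective:** Let $\pi_t$ be the conditional law of $a(t)$ given the trajectory up to $s(t)$. For $\gamma\in(0,1)$ and $\tau\ge0$, define

$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Big[r(s(t),a(t))-\tau\,\mathrm{KL}(\pi_t\,\|\,\mathrm{Unif}(\mathcal A))\Big].$$

For $\tau=0$ this is the usual return. For $\tau>0$ it is, up to a constant, the maximum-entropy objective [Haarnoja et al., 2018]. Let $J^*$ be the optimum under full observability. The *loss* of $\pi$ and the *unavoidable loss* are

$$L(\pi)=J^*-J(\pi),\qquad L^*=\inf_{\pi\in\Pi}L(\pi).$$

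**Computation:** An algorithm *executes* $\pi$ if, given the instance and a view $h$, it outputs a sample of $\pi(\cdot|h)$. An *episode* continues with probability $\gamma$ after each step, so its expected cost is $\sum_t\gamma^t\,\mathbb E[\text{cost at time }t]$. Upper bounds count real arithmetic and random draws at unit cost.

### 2.2 Lookahead Policies

Put $W_0=0$ and

$$Q_k(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)W_k(s'),\qquad W_{k+1}(s)=\tau\log\Big(\frac1{|\mathcal A|}\sum_a e^{Q_k(s,a)/\tau}\Big).$$

The *lookahead policy* is $\phi_k(a|s)\propto e^{Q_k(s,a)/\tau}$. For $\tau=0$, take $W_{k+1}=\max_aQ_k$ and let $\phi_k$ choose the lexicographically first maximizer. The index $k=\infty$ denotes the fixed point. Since $\|W_1\|_\infty\le\tilde r$ and the recursion is a $\gamma$-contraction,

$$\|W_{k+1}-W_k\|_\infty\le\gamma^k\tilde r,\qquad \|Q_m-Q_k\|_\infty\le\delta_k:=H\gamma^k\tilde r\quad(m\ge k).\tag{2}$$

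For $\tau=0$, we say that $\phi_m$ has *gap* $\Delta$ if the following holds at every state reachable from $\mu$ under $\phi_m$: the chosen joint action beats every other by at least $\Delta$ in $Q_m$.

**Computation and Storage:** By Lemma 4, the functions $Q_c$, $W_c$ and $W_{c+1}$ are sums over groups. They can therefore be tabulated on group states alone, with $c+1$ Bellman backups. In particular, $\phi:=\phi_c$ is a memoryless member of $\Pi$. For $\tau=0$ it is the First Step Finite Horizon Optimal Policy of DeWeese and Qu [2024].

## 3 Main Results

### 3.1 Two Extraction Methods

**Recursive Extraction** ($\tau>0$)**:** A group proposes an action from $\phi$ and usually accepts it at once. With small probability it first calls a routine THINK. This routine imagines a trajectory consistent with the group's view and evaluates it at a random future time. The imagined agents initially follow $\phi$, and rejection tests correct their behavior by calling THINK on *their* views. Appendix A gives the algorithm.

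**Posterior Extraction** ($\tau\ge0$)**:** Fix $m\in\{c,c+1,\dots,\infty\}$. At a view $h$ of group $z$ at time $t$, draw

$$s'\sim\mathbb P_{\phi_m}(s(t)=\cdot\mid h),\qquad a'\sim\phi_m(\cdot|s'),$$

and play $a'_z$. If $\mathbb P_{\phi_m}(h)=0$, use any $s'$ with $z\in Z(s')$ and $s'_z=s_z(t)$. Call this policy $\hat\pi_m$.

By (1), the posterior is that of a Markov chain with one constraint per time step. Filtering computes it in $(t+1)|\mathcal S|^2|\mathcal A|\,\mathrm{poly}(n)$ operations. For $\tau=0$ and finite $m$, the policy $\hat\pi_m$ is an Extended Cutoff policy with thinking radius $\mathcal V+2(m-c)$ and horizon $m$. Its belief is the group of $s'$, at the thinking radius, that contains $z$.

### 3.2 Results

#### 3.2.1 Variable Visibility

**Theorem 1.** *Let $\tau>0$ and $K=nH^2\gamma^c\tilde r/\tau\le1/300$. Then Recursive Extraction halts almost surely at every view, and it executes a policy $\pi\in\Pi$ with*

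$$L(\pi)=L^*.$$

*Once the tables of Section 2.2 are computed, the following bounds hold in expectation over an episode, summed over all groups.*

1. *At most $(150K)^k$ calls to THINK occur at nesting depth $k\ge1$.*
2. *If imagined trajectories are drawn by filtering, the number of operations is polynomial in $|\mathcal S|$, $|\mathcal A|$, $n$ and $H$.*
3. *If they are drawn by simulation, at most $(2nH)^n$ joint steps are simulated. This version needs to sample $\mu$ conditionally on the states of some agents.*

The hypothesis holds whenever

$$\mathcal V\ge\mathcal R+2+2H\log(300\,nH^2\tilde r/\tau).$$

The conditional sampler in part 3 is trivial when the initial states are known or independent. That part uses a special property of the model: beyond what it records, a view reveals only that the unseen agents stayed out of sight.

#### 3.2.2 Small and Fixed Visibility

**Theorem 2.** *Let $\mathcal V>\mathcal R$ be arbitrary and $c\le m\le\infty$. Suppose either that $\tau>0$ and $\sigma=\tau$, or that $\tau=0$ and $\phi_m$ has gap $\sigma=\Delta>0$. Then*

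$$L(\hat\pi_m)\le 4n(3+32K)\,\big(L^*+3H\gamma^m\tilde r\big).$$

Take $m=\infty$ and $\tau=0$, and suppose that optimal joint actions are unique. If *any* group decentralized policy attains the fully observable optimum, then Posterior Extraction does. Under this uniqueness assumption, Proposition 3 of DeWeese and Qu [2025] thus extends to every instance where zero loss is possible, including stochastic ones and ones where agents start out of view.

No memoryless policy has such a guarantee at any visibility. Let a passive agent with a random bit start in view of a second agent. They are carried out of view, the second agent guesses the bit, and the guess is scored when they return. Here $L^*=0$, but every memoryless policy has positive loss.

#### 3.2.3 Lower Bound

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $\gamma$, $\mathcal V>\mathcal R=0$ and $\sigma\in(0,\varepsilon_0]$, with $n=2$ and $\tilde r=1$. Suppose that*

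$$\alpha:=\varepsilon_0\gamma(1-\gamma)K\ge1 .$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized Turing machine with expected polynomial time per episode executes a policy in $\Pi$ with $L(\pi)\le\alpha(L^*+\sigma)$ on all explicitly given instances with these parameters. This holds for $\tau=\sigma$. It also holds for $\tau=0$ when $\phi_m$ has gap $\sigma$ for all large $m$. The hard instances have independent transitions and correlated initial states.*

For two agents and fixed $\gamma$, exact regularized planning therefore changes from NP-hard to tractable at

$$\mathcal V=\frac{2\log(1/\tau)}{\log(1/\gamma)}+O_\gamma(1).$$

Below this threshold, the factor $O(K)$ in Theorem 2 is optimal.

## 4 Conclusion

With entropy regularization, a visibility logarithmic in $1/\tau$ makes the best history-dependent policy efficiently executable. Below that visibility, and without regularization when there is an action gap, posterior sampling is competitive with the best partially observable policy on every instance.

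The running times are exponential in $n$, either directly or through $|\mathcal S|$. In the regime of Theorem 1, the optimal correction to $\phi$ is small in absolute terms, and the theorem shows that it can be made exactly. Theorem 3 shows that the dependence on $\tau$ or $\Delta$ cannot be dropped. The sharp dependence of the threshold on $n$ and $H$ remains open.

## A Recursive Extraction

Set

$$\kappa=\frac{\gamma^c\tilde r}{\tau},\qquad b=2H\kappa,\qquad \beta=4nb=\frac{8K}{H},\qquad f(s)=\frac{W_c(s)-W_{c+1}(s)}{\tau}.$$

By (2), $|f|\le\kappa$. The *leader* of a group is its lowest-numbered agent. A group with view $h$ plays $\mathrm{ACT}(h,1)$. Every call uses fresh randomness.

**ACT$(h,\lambda)$, for $\lambda\in[0,1]$.**

1. Draw $a\sim\phi(\cdot|h)$.
2. Run a Poisson$(2\lambda b)$ number of trials. Each computes $X=\mathrm{THINK}(h,a)$ and fails with probability $(b+X)/(2b)$.
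3. If no trial fails, return $a$. Otherwise start again.

**TEST$(\omega,v)$, for a trajectory $\omega$ and a time $v$.** Run a Poisson$(\beta)$ number of trials, and pass if none fails. Each trial proceeds as follows.

1. Choose a uniformly random agent. If it is not a leader at time $v$, set $Y=0$.
2. Otherwise, let $(h',a')$ be the view and action of its group on $\omega$. Draw $\lambda$ uniformly from $[0,1]$ and set $Y=\mathrm{THINK}(h',\mathrm{ACT}(h',\lambda))-\mathrm{THINK}(h',a')$.
3. Fail with probability $(2b-Y)/(4b)$.

**THINK$(h,a)$, for a view $h$ at time $t$.**

1. Draw $U$ with $\Pr(U=t+j)=(1-\gamma)\gamma^{j-1}$ for $j\ge1$.
2. Propose $\omega=(s(0),a(0),\dots,s(U))\sim\mathbb P_\phi(\cdot|h,a)$. Run $\mathrm{TEST}(\omega,v)$ for $v=0,\dots,U-1$ **in this order**. At the first failed test, restart this step with the same $U$.
3. Set $\Xi=0$. With probability $4K$, choose a uniformly random agent. If it is a leader at time $U$, with view $h'$, do the following.
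   - Draw $\lambda$ with density $2\lambda$ on $[0,1]$.
   - For $j=1,2$, draw $a_j=\mathrm{ACT}(h',\lambda)$ and two outputs $X_j,X_j'$ of $\mathrm{THINK}(h',a_j)$.
   - Set $\Xi=(X_1-X_2)(X_1'-X_2')/(4b^2)$.
4. Return $\gamma H\,(f(s(U))+\kappa\,\Xi)$.

**Drawing a proposal.** By (1), filtering draws $\omega$ in $(U+1)|\mathcal S|^2|\mathcal A|\,\mathrm{poly}(n)$ operations.

Alternatively, one can *simulate*. Copy every state and action recorded in $(h,a)$. Draw the other initial states from $\mu(\cdot|s_{N_0}(0))$, and draw all other actions and transitions forward in time from $\phi$ and the $P_i$. Restart whenever (1) is violated.

## B Proofs

### B.1 Common Lemmas

The first lemma is the Dependence Time Lemma of DeWeese and Qu [2024], stated for regularized values. A superscript $z$ refers to the MDP containing only the agents in $z$.

**Lemma 4.** *Suppose that in state $s$ the agents split into blocks $z$ at mutual distance greater than $\mathcal R+2k$. Then $Q_k(s,a)=\sum_zQ_k^z(s_z,a_z)$ and $W_{k+1}(s)=\sum_zW^z_{k+1}(s_z)$. Moreover, $\phi_k(\cdot|s)$ is a product over blocks.*

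*Proof.* Every part of $D(s)$ lies in one block, so $r$ is a sum and $P$ is a product over blocks. If $k\ge1$, then after one step the blocks are more than $\mathcal R+2(k-1)$ apart. By induction, $W_k$ is a sum over blocks at the next state. This is trivially true for $k=0$. Hence $Q_k$ is a sum over blocks, and the maximum or soft maximum over the product set $\mathcal A$ splits. ∎

Since $\mathcal V\ge\mathcal R+2c$, the lemma applies to $Z(s)$ for all $k\le c$.

The second lemma is potential-based shaping [Ng et al., 1999]. For any policy, define

$$D_m(\pi)=\mathbb E_\pi\sum_t\gamma^t\Big[W_{m+1}(s(t))-Q_m(s(t),a(t))+\tau\,\mathrm{KL}(\pi_t\|\mathrm{Unif}(\mathcal A))\Big].$$

For $\tau>0$, this equals $\tau\,\mathbb E_\pi\sum_t\gamma^t\,\mathrm{KL}(\pi_t\|\phi_m(\cdot|s(t)))$. In all cases $D_m\ge0$ and $D_m(\phi_m)=0$.

**Lemma 5.** *Every policy, including a fully observable one, satisfies*

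$$J(\pi)=\mathbb E_\mu W_m+\mathbb E_\pi\sum_t\gamma^t(W_{m+1}-W_m)(s(t))-D_m(\pi).$$

*Consequently, $|L(\pi)-D_m(\pi)|\le2\delta_m$.*

*Proof.* Substitute $\mathbb E\,r(s(t),a(t))=\mathbb E[Q_m(s(t),a(t))-\gamma W_m(s(t+1))]$ into $J$ and telescope. By (2), the middle term has absolute value at most $\delta_m$. Maximizing over all policies gives $|J^*-\mathbb E_\mu W_m|\le\delta_m$, and the second claim follows. ∎

Below, $h_i(t)$ and $\bar a_i(t)$ denote the view and the joint action of the group containing agent $i$.

### B.2 Theorem 1

#### B.2.1 Main Proof

For $\pi\in\Pi$, put

$$G(t)=f(s(t))+\sum_{z\in Z(s(t))}\mathrm{KL}\big(\pi(\cdot|h_z(t))\,\|\,\phi(\cdot|h_z(t))\big).$$

Lemmas 4 and 5 give

$$J(\pi)=\mathbb E_\mu W_c-\tau\,\mathbb E_\pi\sum_t\gamma^tG(t).\tag{3}$$

By Lemma 6, there is a policy $\pi$, optimal in $\Pi$, such that at every view $h$, of time $t$,

$$\pi(a|h)\propto\phi(a|h)e^{-x(h,a)},\qquad x(h,a)=\mathbb E_\pi\Big[\sum_{u>t}\gamma^{u-t}G(u)\,\Big|\,h,a\Big],\qquad |x|\le b.\tag{4}$$

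Fix this $\pi$, and write $\pi_\lambda(a|h)\propto\phi(a|h)e^{-\lambda x(h,a)}$. We show that THINK is an unbiased estimator of $x$. We repeatedly use the following fact: among Poisson$(\rho)$ independent trials that each fail with probability $p$, none fails with probability $e^{-\rho p}$.

**Step 1: One level of the recursion is exact.** Call a routine *correct* if it halts almost surely and returns a value in $[-b,b]$ with mean $x(h,a)$. Suppose that all nested calls to THINK are answered by a correct routine.

$\mathrm{ACT}(h,\lambda)$ accepts a proposal $a$ with probability $e^{-\lambda(b+x(h,a))}\ge e^{-2b}$. It therefore samples $\pi_\lambda(\cdot|h)$.

For a trajectory $\omega$, let

$$\ell_v=\sum_{z\in Z(s(v))}\log\frac{\pi(a_z(v)|h_z(v))}{\phi(a_z(v)|h_z(v))}.$$

By Lemma 7, $|\ell_v|\le2nb=\beta/2$, and each trial of $\mathrm{TEST}(\omega,v)$ has $\mathbb EY=\ell_v/n$. The test therefore passes with probability

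$$p_v(\omega)=e^{\ell_v-\beta/2}\in[e^{-\beta},1].$$

Since $\mathbb P_\pi(\omega)/\mathbb P_\phi(\omega)=\exp\sum_{v<U}\ell_v$, the accepted trajectory has law $\mathbb P_\pi(\cdot|h,a)$. The expected number of proposals is at most $e^{\beta U}$.

If step 3 of THINK selects the leader of a view $h'$, Lemma 7 gives

$$\mathbb E\,\Xi=\frac1{4b^2}\int_0^12\lambda\cdot2\,\mathrm{Var}_{\pi_\lambda}\big(x(h',\cdot)\big)\,d\lambda=\frac{\mathrm{KL}(\pi(\cdot|h')\|\phi(\cdot|h'))}{b^2}.$$

Each leader is selected with probability $4K/n$, and $4K\kappa=nb^2$. Hence $\mathbb E[f(s(U))+\kappa\Xi\mid\omega]=G(U)$. The output of THINK thus has mean $\gamma H\,\mathbb E_\pi[G(U)|h,a]=x(h,a)$. Since $|\Xi|\le1$, its absolute value is at most $2H\kappa=b$. So THINK is itself correct.

**Step 2: The recursion is subcritical.** Keep the assumption of Step 1. Let $F\ge0$ be a function of view–action pairs, and charge $F(h',a')$ for each direct call to $\mathrm{THINK}(h',a')$. Write $F_\pi(h)=\sum_a\pi(a|h)F(h,a)$.

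Note that $b\le1/150$. By Lemma 7(i), the expected charges satisfy

$$\begin{aligned}
\mathrm{ACT}(h',\lambda):&\quad \text{at most }\ e^{2b}\cdot2b\cdot e^{2b}F_\pi(h')\le3b\,F_\pi(h'),\\
\mathrm{TEST}(\omega,v):&\quad \text{at most }\ T_v:=\frac\beta n\sum_i\big[F(h_i(v),\bar a_i(v))+2F_\pi(h_i(v))\big],\\
\text{step 3 of THINK}:&\quad \text{at most }\ \frac{20K}n\sum_iF_\pi(h_i(U)).
\end{aligned}$$

The last two lines use $e^{2b}+3b\le2$ and $4e^{2b}+6b\le5$.

The order of the tests now matters. Given $U$, let $p$ be the probability that a proposal passes all tests. The expected number of attempts that propose $\omega$ and reach test $v$ is

$$\frac{\mathbb P_\phi(\omega|h,a)\prod_{u<v}p_u(\omega)}{p}=\frac{\mathbb P_\pi(\omega|h,a)}{\prod_{v\le u<U}p_u(\omega)}\le e^{\beta(U-v)}\,\mathbb P_\pi(\omega|h,a).$$

The expected charge of $\mathrm{THINK}(h,a)$ is therefore at most

$$(MF)(h,a):=\mathbb E_U\,\mathbb E_\pi\Big[\sum_{v<U}e^{\beta(U-v)}T_v+\frac{20K}n\sum_iF_\pi(h_i(U))\,\Big|\,h,a\Big].$$

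Put $\theta=1/(2H)$ and

$$\|F\|=\sup_{t,i}\,e^{-\theta t}\,\mathbb E_\pi F(h_i(t),\bar a_i(t)).$$

Since $e^{-\theta}-\gamma\ge(1-\gamma)/2$,

$$\mathbb E\,e^{\theta U}=e^{\theta t}\frac{1-\gamma}{e^{-\theta}-\gamma}\le2e^{\theta t},\qquad\sum_t\gamma^te^{\theta t}\le2H.\tag{5}$$

Averaging $MF$ over $(h_i(t),\bar a_i(t))$ removes the conditioning. The average is at most

$$\|F\|\;\mathbb E\Big[3\beta\sum_{v<U}e^{\beta(U-v)+\theta v}+20Ke^{\theta U}\Big]\le\|F\|\Big(\frac{3\beta}{\theta-\beta}+20K\Big)\,2e^{\theta t}.$$

Finally, $3\beta/(\theta-\beta)=24K/(\tfrac12-8K)\le51K$. Hence

$$\|MF\|\le150K\,\|F\|\le\tfrac12\|F\|.\tag{6}$$

**Step 3: Termination and optimality.** Give the outermost call to THINK depth 1. Let $\mathrm{THINK}_k$ be the routine in which calls at depth $k+1$ are answered by the exact value of $x$. By Step 1 and induction, $\mathrm{THINK}_k$ is correct.

By Step 2, it makes at most $(M^k\mathbf 1)(h,a)$ such calls in expectation. This tends to zero by (6), because every pair $(h,a)$ has positive probability under $\pi$.

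THINK and $\mathrm{THINK}_k$ can be coupled to agree unless such a call occurs. So THINK halts almost surely. The outputs are bounded, so its mean is $x(h,a)$. Thus THINK is correct, and $\mathrm{ACT}(h,1)$ executes the optimal policy $\pi$.

**Step 4: Cost.** Step 2 now applies to THINK itself. By (5), the depth-1 calls made during an episode have expected total charge at most

$$\sum_t\gamma^t\cdot n\cdot3b\,e^{\theta t}\|F\|\le12K\|F\|.\tag{7}$$

Taking $F=M^{k-1}\mathbf 1$ proves part 1.

Let $S(h,a)$ be the expected number of steps simulated by $\mathrm{THINK}(h,a)$, excluding nested calls. Let $\rho(h)$ be the probability that one simulation satisfies (1). Then

$$S(h,a)\le\mathbb E[(U+1)e^{\beta U}]\,/\,\rho(h).$$

Up to time $t$, we have $\mathbb P_\pi\le e^{\beta t/2}\,\mathbb P_\phi$. Lemma 8 and $t+2\le U+1$ therefore give

$$\mathbb E_\pi S(h_i(t),\bar a_i(t))\le\mathbb E\big[(U+1)^ne^{3\beta U/2}\big].$$

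Now $3\beta/2\le\theta/2$, and

$$(U+1)^ne^{-\theta U/2}\le e^{1/4}(4nH/e)^n\le(2nH)^n.$$

So $\|S\|\le2(2nH)^n$ by (5). Including nested calls, the expected cost is at most $F=\sum_{k\ge0}M^kS$, and $\|F\|\le4(2nH)^n$ by (6). Then (7) gives the bound $48K(2nH)^n\le(2nH)^n$, which proves part 3.

With filtering, one call costs at most $\mathbb E[(U+1)e^{\beta U}]\,|\mathcal S|^2|\mathcal A|\,\mathrm{poly}(n)$ operations, excluding nested calls. The same estimate bounds the norm of this function by $H|\mathcal S|^2|\mathcal A|\,\mathrm{poly}(n)$. Maintaining the real views and drawing the outermost action proposals costs $\mathrm{poly}(n,H)$ per episode. This proves part 2. ∎

#### B.2.2 Lemmas

**Lemma 6.** *If $\tau>0$ and $K\le1/2$, some policy that is optimal in $\Pi$ satisfies (4).*

*Proof.* Each term $\mathbb E_\pi G(t)$ is a continuous function of finitely many entries of $\pi$, and these terms are uniformly bounded. So $J$ is continuous under pointwise convergence of policies. Let $\pi^T$ maximize $J$ over the compact set of policies that equal $\phi$ after time $T$.

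Fix a view $h$ at time $t\le T$, and vary only $\pi(\cdot|h)$. A trajectory meets $h$ at most once. By (3), the objective is a constant minus

$$\tau\gamma^t\,\mathbb P_{\pi^T}(h)\Big[\sum_a\pi(a|h)\,x^T(h,a)+\mathrm{KL}\big(\pi(\cdot|h)\|\phi(\cdot|h)\big)\Big].$$

Here $x^T(h,a)$ is the expectation in (4) when $a$ is forced at $h$ and $\pi^T$ is used elsewhere. Neither $x^T(h,a)$ nor $\mathbb P_{\pi^T}(h)$ depends on $\pi(\cdot|h)$. Thus $\pi^T(\cdot|h)\propto\phi(\cdot|h)\, e^{-x^T(h,\cdot)}$ whenever $\mathbb P_{\pi^T}(h)>0$. These distributions have full support. By forward induction, every view has positive probability.

Next we bound $x^T$ by backward induction. After time $T$, we have $|G|\le\kappa$. Suppose $|G(u)|\le2\kappa$ for all $u>t$. Then $|x^T|\le2H\kappa=b$ at time $t$, and Lemma 7 gives

$$|G(t)|\le\kappa+nb^2/2=\kappa(1+2K)\le2\kappa .$$

There are countably many views, so a subsequence of $(\pi^T,x^T)$ converges pointwise to some $(\pi,x)$. We have $\pi\ge e^{-2b}\phi$, so each conditional expectation in (4) converges. The bound $|G|\le2\kappa$ lets us pass the limit through the sum. Hence $(\pi,x)$ satisfies (4).

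Finally, any $\pi'\in\Pi$ is the pointwise limit of the policies that follow $\pi'$ through time $T$ and $\phi$ afterward. Along the subsequence, $J(\pi')\le\lim J(\pi^T)=J(\pi)$. ∎

**Lemma 7.** *Let $\phi$ be a distribution with full support on a finite set, let $|x|\le b$, and let $\pi_\lambda\propto\phi e^{-\lambda x}$ for $\lambda\in[0,1]$. Then:*

*(i) $\pi_\lambda\le e^{2b}\pi_{\lambda'}$ for all $\lambda,\lambda'$;*

*(ii) $\log(\pi_1(a)/\phi(a))=\int_0^1\mathbb E_{\pi_\lambda}x\,d\lambda-x(a)$;*

*(iii) $\mathrm{KL}(\pi_1\|\phi)=\int_0^1\lambda\,\mathrm{Var}_{\pi_\lambda}(x)\,d\lambda\le b^2/2$.*

*Proof.* Part (i) follows from $\pi_\lambda/\pi_{\lambda'}=e^{(\lambda'-\lambda)x}/\mathbb E_{\pi_{\lambda'}}e^{(\lambda'-\lambda)x}$.

Let $A(\lambda)=\log\mathbb E_\phi e^{-\lambda x}$. Then $A(0)=0$, $A'=-\mathbb E_{\pi_\lambda}x$ and $A''=\mathrm{Var}_{\pi_\lambda}(x)$. Part (ii) is the identity $\log(\pi_1/\phi)=-x-A(1)$. Part (iii) is $\mathrm{KL}=A'(1)-A(1)=\int_0^1\lambda A''\,d\lambda$. ∎

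A single view can be very hard to simulate. The next lemma shows that views are easy on average.

**Lemma 8.** *The simulation in Appendix A outputs a sample of $\mathbb P_\phi(\cdot|h,a)$. Its success probability $\rho(h)$ satisfies, for every agent $i$,*

$$\mathbb E_\phi\big[1/\rho(h_i(t))\big]\le(t+2)^{n-1}.$$

*Proof.* For a view $h$ at time $t$, let $w(h)$ be the product of the following factors:

- the $\mu$-marginal probability of $s_{N_0}(0)$;
- for each $v<t$, the $\phi$-probabilities of the recorded group actions at time $v$;
- for each $v<t$ and $j\in N_{v+1}$, the probability of agent $j$'s recorded transition.

These factors depend only on $h$, because $N_v$ is a union of groups and each part of $D(s(v))$ lies in one group.

Let $\omega$ be consistent with $(h,a)$. The remaining factors of $\mathbb P_\phi(\omega)$ are $\phi(a|h)$ and exactly the probabilities of the simulator's draws. So

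$$\mathbb P_\phi(\omega)=w(h)\,\phi(a|h)\,\Pr(\text{one simulation produces }\omega).$$

This proves the first claim. Summing over $\omega$ gives $\mathbb P_\phi(h)=w(h)\rho(h)$. The expectation in the lemma therefore equals $\sum_hw(h)$, taken over the views of agent $i$ at time $t$.

Fix the sequence $N_0\supseteq\dots\supseteq N_t$. Consider the process in which only the agents of $N_v$ are present at time $v$, and they follow $\phi$. In that process, $w(h)$ is the probability of the states and actions recorded in $h$. Different views with this sequence have different records, so their weights sum to at most 1.

Agent $i$ belongs to every $N_v$. Each other agent belongs to an initial segment of the sequence, and there are $t+2$ such segments. So there are at most $(t+2)^{n-1}$ sequences. ∎

### B.3 Theorem 2

#### B.3.1 Main Proof

Write $\psi=\phi_m$, $\hat\pi=\hat\pi_m$ and $C=4n(3+32K)$. It suffices to prove

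$$D_m(\hat\pi)\le C\,D_m(\pi)\qquad\text{for all }\pi\in\Pi.\tag{8}$$

Indeed, Lemma 5 then gives $L(\hat\pi)\le C(L^*+2\delta_m)+2\delta_m\le C(L^*+3\delta_m)$.

A superscript $T$ on a law denotes its restriction to the trajectory through $a(T)$.

**Case $\tau>0$.** Let $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is at most $\mathrm{KL}(P\|Q)$. We also use the following inequality [Birgé and Massart, 1998]:

$$P\le e^{B}Q\quad\Longrightarrow\quad\mathrm{KL}(P\|Q)\le(2+B)\,\mathrm{Hel}^2(P,Q).\tag{9}$$

It follows by integrating $y\log y-y+1\le(2+\max\{0,\log y\})(\sqrt y-1)^2$ against $Q$, with $y=P/Q$.

**Step 1: The trajectory laws are close.** Lemma 9 with $\mathbb Q=\mathbb P^T_\pi$ gives $\mathrm{KL}(\mathbb P^T_\pi\|\mathbb P^T_{\hat\pi})\le n\,\mathrm{KL}(\mathbb P^T_\pi\|\mathbb P^T_\psi)$. By the triangle inequality for Hellinger distance,

$$e_T:=\mathrm{Hel}^2(\mathbb P^T_{\hat\pi},\mathbb P^T_\psi)\le2(n+1)\,\mathrm{KL}(\mathbb P^T_\pi\|\mathbb P^T_\psi).$$

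The chain rule then gives

$$\bar e:=(1-\gamma)\sum_T\gamma^Te_T\le2(n+1)D_m(\pi)/\tau.\tag{10}$$

**Step 2: Each step has a bounded likelihood ratio.** By (2), $\psi$ and $\phi$ agree within a factor $e^{2\delta_c/\tau}$. Every state $s'$ sampled by a group $z$ has $z\in Z(s')$ and $s'_z=s_z(t)$. By Lemma 4, the $z$-marginal of $\phi(\cdot|s')$ is $\phi(\cdot|h)$. Hence $\hat\pi(\cdot|h)\le e^{2\delta_c/\tau}\phi(\cdot|h)$. Multiplying over groups,

$$\hat\pi_t\le e^{\Lambda}\,\psi(\cdot|s(t)),\qquad\Lambda=2(n+1)\delta_c/\tau\le4K/H.$$

**Step 3: From Hellinger distance to loss.** Let $k_t=\mathrm{KL}(\hat\pi_t\|\psi(\cdot|s(t)))$, so that $k_t\le\Lambda$. Let $\nu$ be the first $T$ at which $\log(\mathbb P^T_{\hat\pi}/\mathbb P^T_\psi)$ exceeds 1.

Stop the trajectory at $\min(\nu,T)$. The two stopped laws have likelihood ratio at most $e^{1+\Lambda}$, and their squared Hellinger distance is at most $e_T$. By (9) and the chain rule,

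$$\mathbb E_{\hat\pi}\sum_{t\le\min(\nu,T)}k_t\le(3+\Lambda)\,e_T .$$

Also, $\mathbb P_\psi(\nu\le T)\le e^{-1}\mathbb P_{\hat\pi}(\nu\le T)$. Therefore

$$\mathbb P_{\hat\pi}(\nu\le T)\le(1-e^{-1/2})^{-2}e_T\le7e_T .$$

Split the discounted sum into the terms with $t\le\nu$ and those with $t>\nu$. This gives

$$\frac{D_m(\hat\pi)}\tau=\mathbb E_{\hat\pi}\sum_t\gamma^tk_t\le(3+\Lambda)\bar e+7H\Lambda\,\bar e\le(3+32K)\,\bar e .$$

Together with (10), this proves (8).

**Case $\tau=0$.** Now $\psi$ is deterministic. Let $\nu$ be the first time at which $a(t)\ne\psi(s(t))$.

**Step 1: Every deviation is costly.** The state $s(\nu)$ is reachable under $\psi$. The gap assumption gives $D_m(\pi)\ge\Delta\,\mathbb E_\pi\gamma^\nu$.

**Step 2: Posterior Extraction rarely deviates.** For every $\pi\in\Pi$,

$$\mathbb P_\pi(\nu>T)=\mathbb E_\psi\prod_{t\le T}\prod_{z\in Z(s(t))}\pi(a_z(t)|h_z(t)).$$

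This expression is affine in each distribution $\pi(\cdot|h)$ separately. Its maximum $p$ is therefore attained by a deterministic policy $\pi^\circ$.

Suppose $p>0$. Let $\mathbb Q$ be $\mathbb P_\psi^T$ conditioned on all actions agreeing with $\pi^\circ$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P^T_\psi)=\log(1/p)$, and under $\mathbb Q$ each view determines its action. Lemma 9 gives

$$\mathbb E_{\mathbb Q}\sum_{t\le T}\sum_z\log\hat\pi(a_z(t)|h_z(t))\ge n\log p .$$

By Jensen's inequality,

$$\mathbb P_{\hat\pi}(\nu>T)\ge p\;\mathbb E_{\mathbb Q}\prod_{t\le T}\prod_z\hat\pi(a_z(t)|h_z(t))\ge p^{n+1}.$$

This bound is trivial if $p=0$. It follows that $\mathbb P_{\hat\pi}(\nu\le T)\le(n+1)\,\mathbb P_\pi(\nu\le T)$ for all $T$ and all $\pi\in\Pi$. Hence $\mathbb E_{\hat\pi}\gamma^\nu\le(n+1)\,\mathbb E_\pi\gamma^\nu$.

**Step 3: Its deviations are cheap.** Each group plays $\psi(s')_z$ for some $s'$ with $z\in Z(s')$ and $s'_z=s_z(t)$. By (2), $\psi(s')$ is $2\delta_c$-optimal for $Q_c(s',\cdot)$. By Lemma 4, its $z$-component is $2\delta_c$-optimal for $Q_c^z(s_z(t),\cdot)$.

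Sum over groups and apply (2) again. The joint action is $2(n+1)\delta_c$-optimal for $Q_m(s(t),\cdot)$. Before time $\nu$, it is exactly optimal. Therefore

$$D_m(\hat\pi)\le2(n+1)\delta_cH\,\mathbb E_{\hat\pi}\gamma^\nu\le\frac{2(n+1)^2H\delta_c}{\Delta}D_m(\pi)\le8nK\,D_m(\pi).$$

This proves (8). ∎

#### B.3.2 Lemma

**Lemma 9.** *Let $\mathbb Q\ll\mathbb P^T_\psi$, and let $\mathbb Q(\cdot|h)$ be the conditional law of the action taken at view $h$. Then*

$$\mathbb E_{\mathbb Q}\sum_{t\le T}\sum_{z\in Z(s(t))}\mathrm{KL}\big(\mathbb Q(\cdot|h_z(t))\,\|\,\hat\pi(\cdot|h_z(t))\big)\le n\,\mathrm{KL}(\mathbb Q\|\mathbb P^T_\psi).$$

*Proof.* Whenever $\mathbb P_\psi(h)>0$, the distribution $\hat\pi(\cdot|h)$ is the conditional law of the group's action under $\mathbb P_\psi$.

Fix an agent $i$ and consider the sequence $h_i(0),\bar a_i(0),\dots,h_i(T),\bar a_i(T)$. Each view determines all earlier terms. By data processing, the relative entropy between the two laws of this sequence is at most $\mathrm{KL}(\mathbb Q\|\mathbb P^T_\psi)$. Apply the chain rule and keep only the action terms:

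$$\mathbb E_{\mathbb Q}\sum_{t\le T}\mathrm{KL}\big(\mathbb Q(\cdot|h_i(t))\,\|\,\hat\pi(\cdot|h_i(t))\big)\le\mathrm{KL}(\mathbb Q\|\mathbb P^T_\psi).$$

Summing over $i$ counts every group at least once. ∎

### B.4 Theorem 3

We use the following consequence of the PCP theorem and parallel repetition [Arora et al., 1998; Raz, 1998]. There is a constant $q\ge2$ for which the following problem is NP-hard. The input is an explicit two-prover one-round game with answers in $\{0,\dots,q-1\}$. The task is to distinguish games of value 1 from games of value at most $1/2$. Put $\varepsilon_0=1/(48q^2)$.

**Step 1: Construction.** Two agents start on the line at $\pm(c+1)$. They are out of view, since $2c+2>\mathcal V$. Their internal states hold a pair of questions drawn from the game. Each has the action set $\{0,\dots,q-1\}$ and stores its first action as its answer.

Whatever they play, the agents move one unit toward the origin at each step and then stay there. At every step when they coincide, the team receives $-1/2$ if the stored answers are rejected. A rejection thus has total discounted cost

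$$\Gamma=\tfrac12H\gamma^{c+1}=\tfrac14\gamma(1-\gamma)K\sigma=12\alpha q^2\sigma .$$

If $\tau=0$, also charge $\sigma(qa_1+a_2)$ at every step. These charges are distinct multiples of $\sigma$ below $q^2\sigma$. Only the first action affects the future, and $\Gamma\ge12q^2\sigma$. So $\phi_m$ has gap $\sigma$ for all large $m$. In both cases $|r|\le1$, because $\sigma\le\varepsilon_0$.

**Step 2: The two kinds of game.** Let $p(\pi)$ be the probability of rejection. Every policy satisfies $J(\pi)\le-\Gamma p(\pi)$, so $J^*\le0$.

Suppose the game has value 1. The agents can play winning answers first, and afterward play uniformly if $\tau>0$ or play 0 if $\tau=0$. This group decentralized policy has $J\ge-q^2\sigma$. Hence $L^*\le q^2\sigma$, and $L(\pi)\ge\Gamma p(\pi)-q^2\sigma$ for every $\pi$. A policy with $L(\pi)\le\alpha(L^*+\sigma)$ therefore has

$$p(\pi)\le3\alpha q^2\sigma/\Gamma=1/4 .$$

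Suppose instead that the game has value at most $1/2$. At time 0, each agent sees only its own question. So every $\pi\in\Pi$ has $p(\pi)\ge1/2$.

**Step 3: The reduction.** Sample a pair of questions and run the assumed algorithm separately on the two initial views. A constant number of repetitions distinguishes $p\le1/4$ from $p\ge1/2$ with probability at least $0.9$. The expected running time is polynomial. By Markov's inequality, we can stop after polynomial time while adding at most $0.1$ to the error probability. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
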